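# GMS Mechanism: Near-Optimal Differential Privacy for Matrix-Valued Queries in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Private multiplicative weights answers $k$ scalar queries over a universe of $K$ record types, to error $\alpha$, from about $\sqrt{\log K}\,\log k/\alpha^2$ records. For a matrix-valued query with error measured in the spectral norm, the standard mechanisms pay either a power of the dimension or the full $\log K$. We introduce the *Gentle Matrix Selection (GMS) mechanism*, which avoids both costs. It releases any bounded $m\times n$ matrix-valued statistical query under $(\epsilon,\delta)$-differential privacy from $\tilde O\big(\sqrt{\log K}\,\log^2(m+n)/(\epsilon\alpha^2)\big)$ records, in time polynomial in $K,m,n,1/\alpha$ and $1/\delta$. For square matrices, this is within a factor $\tilde O(\log(m+n))$ of the lower bound for diagonal matrices. The main tool is *gentle selection*, which makes many adaptive selections from a secret matrix for nearly the privacy cost of one.

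## 1 Introduction

Chanyaswad, Dytso, Poor and Mittal [1] asked how a private mechanism can exploit the fact that its query is a matrix. Their MVG mechanism adds matrix-variate Gaussian noise whose directions are chosen to spare the useful parts of the answer. They also observed that adaptive methods such as multiplicative weights do not extend to arbitrary matrix-valued queries.

This difficulty appears already for averages. Suppose that each record has one of $K$ types, and that type $i$ contributes a known matrix $A_i\in\mathbb R^{m\times n}$ of spectral norm at most one. The query is
$$f(X)=\frac1N\sum_{j=1}^N A_{x_j}.\tag{1}$$
Covariance matrices and Hessians of empirical losses have this form. We want an answer within $\alpha$ in the spectral norm, which controls every singular value and every bilinear form at once. Write $d=m+n$.

For diagonal matrices this is classical query release, which private multiplicative weights (PMW) [2] solves optimally [3, 4]. PMW repeatedly selects a badly answered scalar query. A general matrix has $2^{\Theta(d)}$ essentially different bilinear forms, so that selection costs a factor $d$ in place of $\log d$.

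In this work, we show that general matrices cost almost no more than diagonal ones (Table 1). For example, when $\log K=d$, $m=n$ and $\alpha$ is constant, the first four bounds in the table are at least of order $d$, while ours is $\tilde O(\sqrt d)$.

| Method | Records | Time |
|---|---|---|
| Gaussian noise | $\sqrt{mn}/\alpha$ | polynomial |
| PMW on a net [2] | $d\sqrt{\log K}/\alpha^2$ | exponential in $d$ |
| Small database [5] | $\log K\,\log d/\alpha^3$ | $K^{O(\log d/\alpha^2)}$ |
| Private Frank–Wolfe [6] | $\log K\,\log^{3/2}d/\alpha^3$ | polynomial |
| **GMS** | $\sqrt{\log K}\,\log^2 d/\alpha^2$ | polynomial (also in $1/\delta$) |
| Lower bound [3, 4] | $\sqrt{\log K}\,\log d/\alpha^2$ | |

*Table 1. The first four rows are what the standard analyses give for (1). We omit $1/\epsilon$ and powers of $\log(\log d/(\alpha\delta))$.*

Our contributions are as follows.

- We give a polynomial-time mechanism with a near-optimal error rate for matrix-valued queries. It also covers nonlinear queries (Theorem 4).
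- We introduce gentle selection, and prove that the privacy cost of $T$ adaptive steps grows only polylogarithmically in $T$ (Theorem 5).

## 2 Prior Works

### 2.1 Basic Mechanisms

The Gaussian mechanism and the MVG mechanism [1] are calibrated to the Frobenius sensitivity, and their error is polynomial in the dimension. The exponential mechanism [7] selects among $K$ candidates at a cost proportional to $\log K$.

### 2.2 Derived Mechanisms

**Query release.** The closest earlier result is PMW [2]. The projection mechanism [8] attains the rate $\sqrt{\log K}/\alpha^2$ for Euclidean error. Fitzsimons [9] and Zou [10] recently obtained the rate $\log K\log k/\alpha^2$ for $k$ scalar queries under pure privacy. Like [10], we analyze the logarithmic derivative of a whole transcript.

**Optimization.** The methods of [5, 6] select records rather than queries. They handle the spectral norm well, but inherit the $\log K$ of the exponential mechanism. Our outer loop is matrix multiplicative weights [11]. Our inner loop plays the role of the local linear oracle of Garber and Hazan [12].

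### 2.3 Related Ideas

Tangent planes placed at posterior means come from Bayesian persuasion [13], where entropic regularization has also been used [14]. The picture of a hidden state disturbed by its own measurement comes from gentle quantum measurement [15]. Passing to a Euclidean space through a matrix square root is a form of the noncommutative Mazur map [16].

**Summary.** We know of no earlier polynomial-time mechanism for (1) that combines $\sqrt{\log K}$ with a polylogarithmic dependence on $d$, even for constant $\alpha$.

## 3 Background

### 3.1 Matrix-Valued Query

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|U\|_{L_q}=(\mathbb E|U|^q)^{1/q}$.

The map $A\mapsto\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ is linear and preserves the spectral norm. We therefore assume that the $A_i$ are symmetric $d\times d$ matrices, and that $\|F\|=\lambda_{\max}(F)$ for every $F$ in their span.

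### 3.2 $(\epsilon,\delta)$-Differential Privacy

Two datasets are neighbors if they differ in one record. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(X)\in S]\le e^\epsilon\Pr[\mathcal A(X')\in S]+\delta$ for all neighbors $X,X'$ and events $S$.

We use advanced composition [17] in the following form. For $\epsilon\le1\le q$, an adaptive composition of $k$ mechanisms, each $(\epsilon/\sqrt{8kq},\,e^{-q})$-private, is $(\epsilon,(k+1)e^{-q})$-private.

### 3.3 Relevant Theorems

**Theorem 1 (Brascamp–Lieb [18, Theorem 5.1]).** Let the density of $Y$ be that of $\mathcal N(v,\sigma^2\mathrm{Id})$ times a log-concave function. For every $z$ and $q\ge1$, the $q$-th absolute moment of $\langle z,Y-\mathbb EY\rangle$ is at most that of $\mathcal N(0,\sigma^2|z|^2)$. In particular, $\mathrm{Cov}(Y)\preceq\sigma^2\mathrm{Id}$ and $\|\langle z,Y-\mathbb EY\rangle\|_{L_q}\le\sigma\sqrt q\,|z|$.

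**Theorem 2 (Burkholder [19]).** For martingale differences $d_t$ in a Euclidean space and $q\ge2$,
$$\Big\|\sum_t d_t\Big\|_{L_q}\le(q-1)\Big\|\sum_t|d_t|^2\Big\|_{L_{q/2}}^{1/2}.$$

**Theorem 3 (Ball–Carlen–Lieb [20]).** For $p\ge2$, the squared Schatten norm $H(C)=\|C\|_{S_p}^2$ satisfies
$$H(C+E)\le H(C)+\langle\nabla H(C),E\rangle+(p-1)H(E).$$

We fix $p=2\lceil\ln d\rceil$, so that $\|C\|^2\le H(C)\le e\|C\|^2$.

For $\eta>0$ and symmetric $F$, put
$$\Phi(F)=\eta^{-1}\ln\mathrm{tr}\,e^{\eta F},\qquad W(F)=e^{\eta F/2}\big/|e^{\eta F/2}|.$$
Then $\Phi(F)\ge\lambda_{\max}(F)$, $\Phi(0)=\eta^{-1}\ln d$ and $|W(F)|=1$.

**Lemma 1.** We have $|W(F)-W(F')|\le\frac\eta2\|F-F'\|$, and
$$\Phi(F+E)\le\Phi(F)+\langle W(F),E\,W(F)\rangle+\tfrac\eta2\|E\|^2.$$

*Proof.* Let $B=\eta F/2$, with eigenvalues $\lambda_j$, and let $G=\eta E/2$. In an eigenbasis of $B$, the derivative of $e^B$ in direction $G$ has entries $G_{jk}(e^{\lambda_j}-e^{\lambda_k})/(\lambda_j-\lambda_k)$. The divided difference is at most $(e^{\lambda_j}+e^{\lambda_k})/2$. So the derivative has Frobenius norm at most $|e^BG+Ge^B|/2\le\|G\|\,|e^B|$.

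Normalizing gives $|DW[E]|\le\eta\|E\|/2$, which proves the first claim. The second follows from $D\Phi[E]=\langle W,EW\rangle$ and $D^2\Phi[E,E]=2\langle DW[E],EW\rangle\le\eta\|E\|^2$. ∎

## 4 GMS Mechanism: Differential Privacy in the Spectral Norm

**Definition 1 (Sensitivity).** The spectral sensitivity of $f$ is $s_\infty(f)=\sup\|f(X)-f(X')\|$, taken over neighbors $X,X'$.

**Theorem 4.** There are absolute constants $c,C_0>0$ with the following property. Let $A_1,\dots,A_K\in\mathbb R^{m\times n}$ have spectral norm at most one, with $K\ge2$, and let $f$ take values in their convex hull. Let $\epsilon,\alpha\in(0,1]$, $\delta\in(0,\frac12]$, $d=m+n$ and
$$q=\Big\lceil C_0\ln\frac{\ln(ed)}{\alpha\delta}\Big\rceil .$$
The GMS mechanism outputs a list of indices whose matrices have an average $Z$ satisfying
$$\Pr\big[\|Z-f(X)\|\le\alpha\big]\ge1-\delta .$$
Given $f(X)$, it runs in time polynomial in $K,d,1/\alpha,1/\delta$. It is $(\epsilon,\delta)$-differentially private whenever
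$$s_\infty(f)\le\frac{c\,\epsilon\,\alpha^2}{q^{9/2}\sqrt{\ln K}\,\ln^2d}.\tag{2}$$

*Proof (sketch).* Suppose that a public matrix $Z$ is within $a$ of $f(X)$. Then $O(\log d)$ rounds of matrix multiplicative weights halve the error. Each round needs a matrix near $Z$ that does well against a secret matrix $W$, whose Frobenius sensitivity is small by Lemma 1. We build that matrix from $O(\log d/a^2)$ gentle selections, which together cost about as much privacy as one. The algorithms are in Section 6 and the full proof is in Appendix B. ∎

**Remark 1.** For the query (1), $s_\infty(f)\le2/N$. Hence
$$N=O\Big(\frac{q^{9/2}\sqrt{\log K}\,\log^2d}{\epsilon\alpha^2}\Big)$$
records suffice, and the output is a synthetic dataset. To answer $k$ such queries together, place them in diagonal blocks, which replaces $d$ by $kd$.

**Remark 2.** Lyu and Talwar [4], sharpening [3], show that $k$ scalar queries can require $\Omega\big(\sqrt{\log K\log(1/\delta)}\,\log k/(\epsilon\alpha^2)\big)$ records, in the parameter range of their Theorem 8. This is the diagonal case of (1). In that range, Remark 1 is optimal for square matrices up to a factor $\log d\cdot\mathrm{poly}(q)$.

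**Remark 3.** Time is counted in real arithmetic, with elementary functions, eigendecompositions and standard random variables available.

## 5 Gentle Selection

### 5.1 Motivation for Secret Noise Directions

Let $v\in\mathbb R^{d\times d}$ be secret. We want to select an index with small loss
$$\ell_i(v)=\langle v,Q_iv\rangle+b_i,\qquad \mathrm{Id}\preceq Q_i\preceq3\,\mathrm{Id},\tag{3}$$
where the symmetric matrices $Q_i$ and the numbers $b_i$ are public.

Evaluating the losses at $Y\sim\mathcal N(v,\sigma^2\mathrm{Id})$ is private, but the quadratic term in the noise grows with $d$. Replacing each loss by a tangent plane removes that term. What remains is directional noise in the sense of [1], with directions that depend on the secret.

These directions can leak information, because the selected index is correlated with the noise. We cancel the leading part of this leak by placing the $i$-th tangent plane at the mean of $Y$ given that $i$ is selected.

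### 5.2 One Step

Fix $\sigma,\beta>0$. For points $w=(w_1,\dots,w_K)$, define
$$\hat\ell_i(y)=b_i+2\langle Q_iw_i,y\rangle-\langle w_i,Q_iw_i\rangle=\ell_i(y)-\langle y-w_i,Q_i(y-w_i)\rangle,$$
$$\pi_i(y)=\frac{e^{-\beta\hat\ell_i(y)}}{\sum_je^{-\beta\hat\ell_j(y)}},\qquad J_v(w)=\frac1\beta\,\mathbb E\ln\sum_je^{-\beta\hat\ell_j(Y)}.$$
Let $I$ have law $\pi(Y)$ given $Y$, and put $P_i=\Pr[I=i]>0$.

**Lemma 2.** The function $J_v$ is convex and has a unique minimizer $w(v)$. It depends smoothly on $v$ and satisfies $w_i=\mathbb E[Y\mid I=i]$ for all $i$.

*Proof.* Write $Y=v+\sigma G$ with $G$ standard Gaussian. All derivatives of the integrand grow polynomially in $G$, so $J$ is smooth in $(v,w)$. For every $i$,
$$J_v(w)\ge-\hat\ell_i(v)\ge|w_i-v|^2-\ell_i(v),\tag{4}$$
so $J_v$ is coercive. Its Hessian is the block-diagonal operator with blocks $2P_iQ_i$, plus a positive semidefinite covariance term. The Hessian is thus positive definite, and the implicit function theorem gives smoothness. Finally, $\nabla_{w_i}J_v=2P_iQ_i(w_i-\mathbb E[Y\mid I=i])$. ∎

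**Definition 2 (Gentle step).** From the secret state $v$, compute $w=w(v)$ and draw $Y$ and $I$. Publish $I$, and replace the secret state by $w_I$.

The state moves little, and the selected index is nearly optimal at the new state.

**Lemma 3.** Let $\Lambda=\ln K+2$. Then $\mathbb Ew_I=v$ and $\|\ln(1/P_I)\|_{L_2}\le\Lambda$. Moreover, for all $i,j$,
$$|w_i-v|^2\le2\sigma^2\ln\frac1{P_i},\qquad \ell_i(w_i)\le\ell_j(w_i)+\frac1\beta\ln\frac1{P_i}.$$

*Proof.* The first claim follows from Lemma 2. The second follows from $\Pr[\ln(1/P_I)>\ln K+x]\le e^{-x}$.

By Jensen's inequality, $P_ie^{\langle z,w_i-v\rangle}\le\mathbb Ee^{\langle z,Y-v\rangle}=e^{\sigma^2|z|^2/2}$. Taking $z=(w_i-v)/\sigma^2$ gives the third claim.

For the last claim, convexity of $x\ln x$ gives $\mathbb E[\ln\pi_i(Y)\mid I=i]\ge\ln P_i$. Also $\ln\pi_i\le\beta(\hat\ell_j-\hat\ell_i)$, and the right side is affine. Hence
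$$\ln P_i\le\beta\big(\hat\ell_j(w_i)-\hat\ell_i(w_i)\big)\le\beta\big(\ell_j(w_i)-\ell_i(w_i)\big).\qquad∎$$

### 5.3 Many Steps for the Price of One

**Theorem 5.** Let $q\ge\max\{4,2\ln T\}$ and $\beta=1/(72\sigma^2q^{3/2}\sqrt T)$. Run at most $T$ gentle steps, with losses of the form (3) that may depend on the indices already published. Let $\mu_v$ be the law of the indices when the initial state is $v$. Then:

1. The total variation distance between $\mu_v$ and $\mu_{v'}$ is at most $2|v-v'|/\sigma$.
2. If $\epsilon_0\le1$ and $|v-v'|\le\epsilon_0\sigma/(24q^2)$, then $\mu_{v'}(S)\le e^{\epsilon_0}\mu_v(S)+e^{-q}$ for all $S$.

*Proof (sketch).* Follow an infinitesimal perturbation of the state along a transcript. Up to a small error, each step reduces the expected squared length of the perturbation by at least $\sigma^2$ times the Fisher information that it reveals. The information therefore telescopes. Appendix A gives the full proof, including the tail bounds needed for small $\delta$. ∎

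Ordinary composition would cost a factor $\sqrt T$ here. Avoiding this factor is what gives $\alpha^2$ rather than $\alpha^3$ in (2).

## 6 Implementation

The mechanism works through the scales $a=2,1,\frac12,\dots$ that exceed $\alpha$. Table 2 lists the parameters. The constants are not optimized.

| Parameter | Value | Role |
|---|---|---|
| $T$ | $\lceil p/a^2\rceil$ | steps in Algorithm 1 |
| $r$ | $400a$ | scale of the penalty |
| $\tau$ | $10^{-7}/q$ | total drift of the state |
| $\sigma$ | $\tau/\sqrt{2\Lambda T}$ | noise level |
| $\beta$ | $1/(72\sigma^2q^{3/2}\sqrt T)$ | inverse temperature |
| $\eta$ | $16\ln d/a$ | smoothing in Lemma 1 |
| $L$ | $\lceil3\cdot10^9\ln d\rceil$ | outer rounds |

*Table 2. Parameters at scale $a$.*

### 6.1 Local Selection

> **Algorithm 1 (Local selection).**
>
> **Input:** a public center $Z\in\mathrm{conv}\{A_i\}$ and a secret $W$ with $|W|=1$.
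>
> 1. Set $V_0=W$ and $C_0^{\mathrm{run}}=0$.
> 2. For $t=1,\dots,T$:
>    - Take a gentle step from $V_{t-1}$ with $Q_i=A_i+2\,\mathrm{Id}$ and $b_i=\langle\nabla H(C_{t-1}^{\mathrm{run}}),A_i\rangle/r$. Call the index $I_t$ and the new state $V_t$.
>    - Set $C_t^{\mathrm{run}}=\frac1{T+t}\sum_{j\le t}(A_{I_j}-Z)$.
>
> **Output:** the indices and $\bar A=\frac1T\sum_tA_{I_t}$.

**Lemma 4.** If $M\in\mathrm{conv}\{A_i\}$ and $\|M-Z\|\le a$, then
$$\mathbb E\langle W,(\bar A-M)W\rangle\le a/16,\qquad\mathbb E\|\bar A-M\|^2\le(4000a)^2.$$

*Proof.* In this proof, write $C_t$ for $C_t^{\mathrm{run}}$. Let $E_t=\frac1T\sum_{j\le t}(A_{I_j}-M)$ and $b=\max_t(\mathbb E\|E_t\|^2)^{1/2}$. We bound the potential
$$\Psi_t=\langle V_t,E_tV_t\rangle+(1+t/T)H(C_t)/r$$
from both sides.

*The upper bound.* We have $C_t=C_{t-1}+(A_{I_t}-Z-C_{t-1})/(T+t)$. The matrix in parentheses has norm at most $2$, because $Z+C_{t-1}\in\mathrm{conv}\{A_i\}$. Write $\nabla=\nabla H(C_{t-1})$. By convexity,
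$$H(C_{t-1})+\langle\nabla,M-Z-C_{t-1}\rangle\le H(M-Z)\le ea^2.$$
Theorem 3 and $4ep/T\le4ea^2$ then give
$$(T+t)H(C_t)\le(T+t-1)H(C_{t-1})+\langle\nabla,A_{I_t}-M\rangle+14a^2.$$

Next, average the last inequality of Lemma 3 over $j$, with weights representing $M$. This gives
$$\mathbb E\big[\langle V_t,(A_{I_t}-M)V_t\rangle+\langle\nabla,A_{I_t}-M\rangle/r\big]\le\frac\Lambda\beta=\frac{36\tau^2q^{3/2}}{\sqrt T}\le\frac a{100}.$$

By Lemma 3, $V_t$ is a martingale whose increments have conditional second moment at most $2\sigma^2\Lambda=\tau^2/T$. Thus
$$\mathbb E\langle V_t,E_{t-1}V_t\rangle\le\mathbb E\langle V_{t-1},E_{t-1}V_{t-1}\rangle+\tau^2b/T.$$
Summing the last three bounds, with weights $1/(rT)$, $1/T$ and $1$, gives
$$\mathbb E\Psi_t\le a/100+14a^2/r+\tau^2b .$$

*The lower bound.* Let $D=V_t-W$. Then $\|D\|_{L_2}\le\tau$, and Lemma 3 with Theorem 2 gives $\|D\|_{L_4}\le3\tau$. By Cauchy–Schwarz,
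$$\mathbb E\big|\langle V_t,E_tV_t\rangle-\langle W,E_tW\rangle\big|\le\mathbb E\big[\|E_t\|(2|D|+|D|^2)\big]\le3\tau b.$$
Also $\|E_t\|\le2\|C_t\|+a$, so $H(C_t)\ge\|E_t\|^2/8-a^2/4$.

*The bounds combined.* For every $t\le T$,
$$\mathbb E\langle W,E_tW\rangle+\frac{\mathbb E\|E_t\|^2}{3200a}\le\frac a{20}+4\tau b.\tag{5}$$
At the $t$ attaining $b$, this gives $b^2/(3200a)\le(1+4\tau)b+a/20$. Hence $b\le4000a$. Since $E_T=\bar A-M$, the first claim follows from (5) at $t=T$. ∎

### 6.2 The GMS Mechanism

> **Algorithm 2 (GMS).**
>
> **Input:** the secret matrix $M=f(X)$.
>
> Set $Z=A_1$. For each scale $a=2,1,\frac12,\dots$ with $a>\alpha$:
>
> 1. Run $q$ independent trials. In each trial, for $j=1,\dots,L$, obtain $\bar A_j$ from Algorithm 1 with center $Z$ and secret $W(F_{j-1})$, where $F_j=\frac1L\sum_{k\le j}(\bar A_k-M)$. The result of the trial is $Z'=\frac1L\sum_j\bar A_j$.
> 2. For each result $Z'$, publish $\|Z'-M\|$ plus Laplace noise of scale $a/(16q)$.
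> 3. Replace $Z$ by the result with the smallest published value.
>
> **Output:** $Z$ and its list of indices.

### 6.3 Sampling a Gentle Step

The minimizer $w(v)$ can only be approximated. Theorem 5 prevents the resulting errors from compounding.

**Lemma 5.** Algorithm 2 can be simulated to total variation distance $\delta/8$, on every input, in time polynomial in $K,d,1/\alpha,1/\delta$.

*Proof.* Compare (4) with $J_v(v,\dots,v)$. Every $w_i(v)$ lies within $\varrho$ of $v$, where
$$\varrho^2=\max_i\ell_i(v)-\min_i\ell_i(v)+\beta^{-1}\ln K+6\sigma d\,|v|.$$
On this product of balls, $\big(2\pi_i(Y)Q_i(w_i-Y)\big)_i$ is an unbiased gradient of $J_v$ with $L_2$ norm at most $6(\varrho+\sigma d)$. By the standard bound for averaged projected stochastic gradient descent [21], $k$ iterations give a point $\bar w$ whose excess $\Theta=J_v(\bar w)-J_v(w(v))$ satisfies
$$\mathbb E\Theta\le6\varrho(\varrho+\sigma d)\sqrt{K/k}.$$

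The simulated step uses $\bar w$ and a fresh $Y$, and projects the new state onto the unit ball around $v$. All simulated states then have norm at most $T+1$, so $\varrho$ is polynomially bounded.

Let $\bar\pi$ be the selection rule of $\bar w$. Expanding the relative entropy and using $w_i=\mathbb E[Y\mid I=i]$ gives
$$\Theta=\sum_iP_i\langle\bar w_i-w_i,Q_i(\bar w_i-w_i)\rangle+\beta^{-1}\,\mathbb E\,\mathrm{KL}\big(\pi(Y)\,\|\,\bar\pi(Y)\big).$$
Now replace exact steps by simulated steps one at a time, in chronological order. Each replacement changes the law of the output by at most
$$\sqrt{\beta\,\mathbb E\Theta/2}+2\sqrt{\mathbb E\Theta}/\sigma+Ke^{-1/(2\sigma^2)}.$$
The first term covers the index, by Pinsker's inequality. The second covers the changed state, by part 1 of Theorem 5 applied to the remaining exact steps of that call. The third bounds $\Pr[|w_I-v|>1]$, by Lemma 3. Outside this event, the projection can only reduce the distance to $w_I$.

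The third term is at most $e^{-q^2}$, and there are $O(q^2\log^2d/\alpha^2)$ steps in total. For large $C_0$, a polynomial $k$ makes the sum at most $\delta/8$. ∎

## 7 Discussion and Future Works

**The remaining logarithm.** Theorem 4 has $\log^2d$ where the lower bound has $\log d$. We do not know whether noncommutativity has any real cost.

**Online queries.** PMW also answers queries that arrive adaptively. The GMS mechanism needs all the matrices in advance.

**Running time.** The time is polynomial in the input size when $\delta$ is inverse polynomial. A polynomial dependence on $\log(1/\delta)$ remains open. The constants are far from practical, and we report no experiments.

## 8 Conclusion

Bounded matrix-valued statistical queries can be released in the spectral norm, in polynomial time, from almost as few records as diagonal ones. The directions of the noise are taken from the data and kept secret. Moving the secret to its conditional mean after each selection keeps the total privacy cost small.

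## Appendix A. Full Proof of Theorem 5

Put $h=q/2\ge2$ and $\omega=24\beta\sigma^2\sqrt q=1/(3q\sqrt T)$.

**Lemma 6.** Consider one gentle step and a direction $u$. Let $\dot w_i$ and $s_i$ be the derivatives of $w_i(v)$ and $\ln P_i(v)$ in direction $u$. Then $\mathbb Es_I=0$, and

- (a) $\mathbb E|\dot w_I|^2+\sigma^2\mathbb Es_I^2\le(1+\omega^2)|u|^2$;
- (b) $\sigma\|s_I\|_{L_q}\le2\sqrt q\,|u|$;
- (c) $\mathbb E|\dot w_I|^q\le\big(1+\frac1{2T}\big)|u|^q$.

*Proof.* Assume $|u|=1$. The derivative of $\hat\ell_i(y)$ is $r_i(y)=2\langle Q_i\dot w_i,y-w_i\rangle$. So the joint density of $(Y,I)$ has logarithmic derivative $(g-R)/\sigma$, where
$$g=\langle Y-v,u\rangle/\sigma\sim\mathcal N(0,1),\qquad R=\beta\sigma\big(r_I(Y)-\mathbb E[r_I(Y)\mid Y]\big).$$
Differentiating $P_i$ and the identity $w_i=\mathbb E[Y\mid I=i]$ gives
$$\sigma s_i=\mathbb E[g-R\mid I=i],\qquad\dot w_i=\mathrm{Cov}(Y/\sigma,\,g-R\mid I=i).$$
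In particular, $\mathbb Es_I=0$.

The function $\pi_i$ is log-concave, so Theorem 1 applies to $Y$ given $I=i$. With Cauchy–Schwarz, it yields
$$|\dot w_i|^2\le\mathrm{Var}(g-R\mid I=i),\qquad\mathrm{Var}(g\mid I=i)\le1.\tag{6}$$

*The remainder $R$.* By (6), $\|\dot w_I\|_{L_q}\le1+\|R\|_{L_q}$. The tangent point $w_i$ is the conditional mean of $Y$, so $r_i(Y)$ is centered given $I=i$. Theorem 1 therefore gives $\|r_I(Y)\|_{L_q}\le6\sigma\sqrt q\,\|\dot w_I\|_{L_q}$. Hence
$$\|R\|_{L_q}\le12\beta\sigma^2\sqrt q\,(1+\|R\|_{L_q})=\tfrac\omega2(1+\|R\|_{L_q}).$$
This norm is finite, so $\|R\|_{L_q}\le\omega$.

*Parts (a) and (b).* Since $\mathbb E[R\mid Y]=0$, we have $\mathbb E[gR]=0$ and $\mathbb E(g-R)^2\le1+\omega^2$. Part (a) follows from (6) and the law of total variance. Part (b) follows from $\|g-R\|_{L_q}\le\sqrt q+\omega$.

*Part (c).* Write $\mathrm{Var}(g-R\mid I)=y+z$, where
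$$y=\mathrm{Var}(g\mid I)\in[0,1],\qquad z=\mathrm{Var}(R\mid I)-2\,\mathrm{Cov}(g,R\mid I).$$
Then $\|z\|_{L_h}\le\omega^2+2\omega\le3\omega$.

Let $\zeta=\mathbb E(1-y^h)$. Then $\mathbb E\big(\mathbb E[g\mid I]^2\big)=\mathbb E(1-y)\le\zeta$. Using $\mathbb E[gR]=0$ again,
$$\mathbb Ez\le\omega^2+2\,\mathbb E\big(\mathbb E[g\mid I]\,\mathbb E[R\mid I]\big)\le\omega^2+2\omega\sqrt\zeta.$$

Taylor's theorem and the inequality $y^{h-1}z\le z+(1-y^h)|z|$ give
$$(y+z)^h\le y^h+hz+h(1-y^h)|z|+\tfrac{h^2}2z^2(1+|z|)^{h-2}.$$
By Cauchy–Schwarz, $\mathbb E[(1-y^h)|z|]\le3\omega\sqrt\zeta$. By Hölder's inequality and $3\omega h\le\frac12$, we have $\mathbb E[z^2(1+|z|)^{h-2}]\le15\omega^2$. Therefore
$$\mathbb E|\dot w_I|^q\le1-\zeta+5h\omega\sqrt\zeta+8h^2\omega^2\le1+15h^2\omega^2\le1+\frac1{2T}.\qquad∎$$

*Proof of Theorem 5.* We may assume that there are exactly $T$ steps, since discarding steps is post-processing. Fix an initial state and a direction $u$. For a fixed transcript, the state $V_t$ is a smooth function of the initial state. Let $u_t$ be its derivative in direction $u$, so that $u_0=u$.

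The logarithmic derivative of the probability of the transcript is $\Sigma=\sum_t\xi_t$, where $\xi_t$ is the contribution of step $t$. Let $\mathcal F_t$ be generated by the first $t$ indices. Given $\mathcal F_{t-1}$, Lemma 6 applies with direction $u_{t-1}$, with $\dot w_I=u_t$ and $s_I=\xi_t$. In particular, the $\xi_t$ are martingale differences.

*The second moment.* Backward induction with (a) gives
$$\sigma^2\,\mathbb E\Big[\sum_{j>t}\xi_j^2\,\Big|\,\mathcal F_t\Big]\le(1+\omega^2)^{T-t}|u_t|^2\le2|u_t|^2.\tag{7}$$
Thus $\|\Sigma\|_{L_2}\le\sqrt2\,|u|/\sigma$. The derivative of $\mu_v(S)$ is $\mathbb E[1_S\Sigma]$. Integrating along the segment from $v$ to $v'$ proves part 1.

*The $q$-th moment.* We use Garsia's energy argument. Put
$$B_t=\sigma^2\sum_{j\le t}\xi_j^2,\qquad\Gamma_t=\sigma^2\xi_t^2+2|u_t|^2.$$
By (7), $\mathbb E[B_T-B_{t-1}\mid\mathcal F_t]\le\Gamma_t$. Summation by parts gives
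$$B_T^h\le h\sum_tB_t^{h-1}(B_t-B_{t-1})=h\sum_t(B_t^{h-1}-B_{t-1}^{h-1})(B_T-B_{t-1}).$$
Conditioning the $t$-th term on $\mathcal F_t$ gives $\mathbb EB_T^h\le h\,\mathbb E[B_T^{h-1}\max_t\Gamma_t]$. By Hölder's inequality,
$$\|B_T\|_{L_h}\le h\,T^{1/h}\max_t\|\Gamma_t\|_{L_h}.$$

By (c), $\mathbb E|u_t|^q\le2|u|^q$ for all $t\le T$. With (b), this gives $\|\Gamma_t\|_{L_h}\le(4q+2)2^{2/q}|u|^2\le7q|u|^2$. Since $T^{1/h}\le e$, we obtain $\|B_T\|_{L_h}\le10q^2|u|^2$. Theorem 2 now yields
$$\|\Sigma\|_{L_q}\le4q^2|u|/\sigma.$$

*Privacy.* Take $u=v'-v$ and $\phi(x)=\mu_{v+xu}(S)$ for a nonempty $S$. The last bound holds at every initial state, so $|\phi'|\le\phi^{1-1/q}\epsilon_0/6$. Integrating gives
$$\phi(0)^{1/q}\ge\phi(1)^{1/q}-\frac{\epsilon_0}{6q}.$$
If $\phi(1)\le e^{-q}$, part 2 is immediate. Otherwise $\phi(1)^{1/q}>1/e$, and
$$\phi(0)\ge\phi(1)\Big(1-\frac{e\epsilon_0}{6q}\Big)^q\ge\phi(1)\Big(1-\frac{\epsilon_0}2\Big)\ge e^{-\epsilon_0}\phi(1).\qquad∎$$

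## Appendix B. Full Proof of Theorem 4

We first analyze Algorithm 2 with exact steps. For large $C_0$, there are at most $q$ scales, and $q\ge\max\{4,2\ln T\}$ at each of them.

*Accuracy.* Suppose that $\|Z-M\|\le a$ at the start of a scale. This holds for $a=2$. In one trial, Lemmas 1 and 4 give
$$\mathbb E\Phi(F_j)\le\mathbb E\Phi(F_{j-1})+\frac a{16L}+\frac{\eta(4000a)^2}{2L^2}.$$
Since $F_L=Z'-M$,
$$\mathbb E\|Z'-M\|\le\frac{\ln d}\eta+\frac a{16}+\frac{\eta(4000a)^2}{2L}\le\frac{3a}{16}.$$

By Markov's inequality, some trial has error at most $3a/8$, except with probability $2^{-q}$. All the Laplace variables have magnitude at most $a/16$, except with probability $qe^{-q}$. When both events hold, the chosen result has error at most $a/2$.

The last scale has $a/2\le\alpha$. The total failure probability is at most $q(2^{-q}+qe^{-q})\le\delta/2$.

*Privacy.* The mechanism composes at most $k=q^2(L+1)$ calls to Algorithm 1 or the Laplace mechanism. Let
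$$\epsilon_0=\frac\epsilon{\sqrt{8kq}}=\Theta\Big(\frac\epsilon{q^{3/2}\sqrt{\ln d}}\Big).$$

Fix all earlier outputs. A call to Algorithm 1 then depends on the data only through its initial state $W(F_{j-1})$. On neighboring datasets, $F_{j-1}$ changes by at most $s_\infty(f)$ in spectral norm. By Lemma 1, the initial state changes by at most $\eta s_\infty(f)/2$ in Frobenius norm. By Theorem 5, the call is $(\epsilon_0,e^{-q})$-private provided that
$$s_\infty(f)\le\frac{\epsilon_0\sigma}{12\eta q^2}=\Theta\Big(\frac{\epsilon a^2}{q^{9/2}\sqrt\Lambda\,\ln^2d}\Big).$$
Since $a>\alpha$, this follows from (2) for small $c$.

Each Laplace release is $(16q\,s_\infty(f)/a,\,0)$-private, and (2) makes this parameter at most $\epsilon_0$ as well. By composition, the exact mechanism is $(\epsilon,(k+1)e^{-q})$-private. For large $C_0$, $(k+1)e^{-q}\le\delta/2$.

*Simulation.* Finally, use the polynomial-time simulation of Lemma 5. It adds at most $\delta/8$ to the failure probability, and at most $(1+e^\epsilon)\delta/8\le\delta/2$ to the second privacy parameter. ∎
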